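# The observation time needed to tell exogenous from endogenous factors in a dense chain of events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Events may cluster because the environment fluctuates or because each event triggers others. We determine how long a dense series must be observed before any method can decide between such explanations. The model is a stationary subcritical Hawkes process with Gaussian input, whose kernels are bounded by an integrable power law. The mean rate $\Lambda$ tends to infinity with the variance of the input proportional to $\Lambda$, which keeps the system at a fixed point of the phase diagram of Koyama and Shinomoto. For two systems with the same power spectrum, observed for a time $T\sim c\Lambda$, the smallest possible error probability converges to $\Phi(-\sqrt{cJ}/2)$. Here $\Phi$ is the normal distribution function, and $J$ is an explicit integral that is positive whenever the reproduction ratios differ. A busier system must therefore be observed for longer. An estimator based on three moments of the counts recovers the reproduction ratio as soon as $T/\Lambda\to\infty$. For shorter records generated by an exponential kernel and an Ornstein–Uhlenbeck input, we obtain the exact boundary beyond which the input can be told apart from pure self-excitation.

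## I. Introduction

Earthquakes, trades, neuronal spikes and online comments all arrive in bursts. A burst may reflect a change outside the system or a chain reaction inside it. The two causes predict different responses to an intervention, and overlooking the first can greatly inflate an estimate of the second [1]. It is therefore important to know when event times can separate them.

Koyama and Shinomoto [2] studied this question for a Hawkes process [3] driven by an Ornstein–Uhlenbeck process (OUP). They drew phase diagrams showing which factors their Bayesian decoder detects. The coordinates are the reproduction ratio $\alpha$ and a dimensionless strength $F$ of the exogenous fluctuation. They found that a slow input is missed if $F<1/[2(1-\alpha)]$, and that separation fails when the two timescales are comparable. They suggested that such failures afflict even the best estimator. Their calculation, however, concerns particular procedures and uses only second-order statistics.

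It has long been known that different mechanisms can share a spectrum [3]. Jung and Lee [4] recently constructed further examples and showed that third-order statistics can separate them. Petrillo [5] proved that an exponential Hawkes process has exactly the law of a Poisson process with a suitable random, non-Gaussian rate. These results leave open how much data the best method needs for the Gaussian input used in Ref. [2].

Here we answer that question in the limit of a large mean rate $\Lambda$, with the coordinates of the phase diagram held fixed. For two systems with a common spectrum, we compute the limiting error of the best test. If their reproduction ratios differ, no test beats a coin toss when $T\ll\Lambda$, and the error vanishes when $T\gg\Lambda$. The critical number of events is thus of order $\Lambda^2$. We give an estimator of $\alpha$ that reaches this scale without knowing the kernel or the input spectrum. Finally, we derive a phase diagram for the model of Ref. [2] that holds for every method when $1\ll T\ll\Lambda$.

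## II. Methods

### A. Generating a dense series of events

Fix $\kappa>1$, and let $\mathcal A$ be the set of measurable real functions with $|f(t)|\le C(1+|t|)^{-\kappa}$ for some $C$. A function is *causal* if it vanishes for $t<0$. A *system* is a pair $(h,g)$ of causal functions in $\mathcal A$ with

$$h\ge0,\qquad \alpha=\int h(t)\,dt<1 .$$

For $\Lambda\ge1$, the system generates events with intensity

$$\lambda(t)=\nu^+(t)+\sum_{t_i<t}h(t-t_i),\tag{1}$$

where $\nu^+=\max(\nu,0)$ and

$$\nu(t)=(1-\alpha)\Lambda+\sqrt\Lambda\,x(t),\qquad x(t)=\int g(t-s)\,dW(s).\tag{2}$$

Here $W$ is an unobserved two-sided Brownian motion. We use the stationary version [6]: given $W$, immigrants arrive at rate $\nu^+$, and each founds an independent family. The mean event rate is $\Lambda$, up to an exponentially small correction.

The model of Ref. [2], which we call the *exponential model*, is

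$$h(t)=\frac{\alpha}{\tau_s}e^{-t/\tau_s},\qquad g(t)=\frac{\sqrt{2(1-\alpha)F}}{\tau_e}\,e^{-t/\tau_e}\qquad(t\ge0).\tag{3}$$

Its input is an OUP with timescale $\tau_e$, whose mean $\mu$ and variance $\sigma^2$ satisfy $\sigma^2\tau_e/\mu=F$.

Throughout, the system is fixed while $\Lambda\to\infty$. This is the effect of pooling many independent sources of the same kind. Apart from the truncation at zero, superposing $k$ copies multiplies $\Lambda$ by $k$ and leaves $(h,g)$ unchanged.

### B. The best possible decision

Suppose that one of two known systems, $(h,g)$ or $(h',g')$, is chosen by a fair coin and run at rate $\Lambda$. We see every event time in $[0,T]$. Let $\mathcal E$ be the smallest probability of naming the wrong system, over all decision rules. Then $1-2\mathcal E$ is the total variation distance between the two laws, and $\mathcal E$ is nonincreasing in $T$. A lower bound on $\mathcal E$ applies to every decoder.

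### C. Spectrum and bispectrum

Write $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$ and

$$G=\frac1{1-\hat h},\qquad S=|G|^2\,(1+|\hat g|^2).\tag{4}$$

The function $S$ is the limiting power spectrum per event. We call two systems *twins* if $S=S'$.

For $\omega_1+\omega_2+\omega_3=0$, put $G_j=G(\omega_j)$ and $S_j=S(\omega_j)$. We define the *bispectrum* of the system by

$$B=G_1G_2S_3+G_1S_2G_3+S_1G_2G_3-2G_1G_2G_3,\tag{5}$$

and the distance between twins by

$$J=\frac16\iint\frac{|B-B'|^2}{S_1S_2S_3}\,\frac{d\omega_1\,d\omega_2}{(2\pi)^2}.\tag{6}$$

## III. Results

### A. Deciding between two systems

**Theorem 1.** *Fix two systems, and let $\Lambda\to\infty$ and $T\to\infty$.*

*(a) If they are not twins, then $\mathcal E\to0$.*

*(b) If they are twins, then $J<\infty$. If also $T/\Lambda\to c\in[0,\infty)$, then*

$$\mathcal E\to\Phi\!\left(-\tfrac12\sqrt{cJ}\right).\tag{7}$$

*(c) If they are twins and $\alpha\ne\alpha'$, then $J>0$. In this case $\mathcal E\to1/2$ exactly when $T/\Lambda\to0$, and $\mathcal E\to0$ exactly when $T/\Lambda\to\infty$.*

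Part (b) is proved in Appendices A–C, and part (a) in Appendix D. To deduce (c), put $u=1/(1-\alpha)$. At zero frequency,

$$B(0,0)=3S(0)u^2-2u^3 .\tag{8}$$

This cubic is strictly increasing for $0\le u\le S(0)$, and every system has $1\le u\le u^2\le S(0)$. The continuous function $B-B'$ is therefore nonzero at the origin, so $J>0$. The rest of (c) follows from (7) and monotonicity in $T$.

The proof also explains the scale. An observer's best prediction of the rate has size $\Lambda$ and fluctuates by $\sqrt\Lambda$. For twins, the two predictions differ only by a term of order one. Against Poisson noise, that difference yields information at a rate of order $1/\Lambda$. We show that cubic statistics of the event series come arbitrarily close to the error (7).

#### Pure self-excitation against pure fluctuation

Take the exponential model with $F=0$ and $\alpha>0$. As in the example of Hawkes [3], it has a twin with

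$$\alpha'=0,\qquad \tau_e'=\frac{\tau_s}{1-\alpha},\qquad 1+2F'=(1-\alpha)^{-2}.$$

For this pair, Appendix E gives

$$J=\frac{\alpha^4}{2(1+\alpha)^2\tau_s^2}\left[\frac{R^2}4+\frac{2R}{3-\alpha}+\frac1{2(1-\alpha)}\right],\qquad R=1+\tfrac23\alpha(2-\alpha).\tag{9}$$

Thus the record must span a number of kernel times, $T/\tau_s$, comparable to the number of events in one kernel time, $\Lambda\tau_s$.

### B. Estimating the reproduction ratio

By Theorem 1, no estimator of $\alpha$ is consistent at two twins with $\alpha\ne\alpha'$ unless $T/\Lambda\to\infty$. This condition is also sufficient.

Divide the record into bins of width $\Delta$, discarding any incomplete bin. Let $N_j$ be the counts and $\bar N$ their average, and set

$$S_{\rm est}=\frac{\sum_j(N_j-\bar N)^2}{\sum_jN_j},\qquad B_{\rm est}=\frac{\sum_j(N_j-\bar N)^3}{\sum_jN_j}.$$

Let $u_{\rm est}$ minimize $|3S_{\rm est}u^2-2u^3-B_{\rm est}|$ over $1\le u\le\max(1,S_{\rm est})$.

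**Theorem 2.** *Let $\Lambda\to\infty$ and $T/\Lambda\to\infty$. Choose $\Delta\to\infty$ with $\Delta\le\Lambda$ and $\Delta^2\Lambda/T\to0$. Then $1-1/u_{\rm est}\to\alpha$ in probability for every fixed system.*

The proof is in Appendix D.

### C. A phase diagram for all methods

For the exponential model, define

$$F_c=\frac{(1-\alpha)^2(\tau_e/\tau_s)^2-1}{2(1-\alpha)}.\tag{10}$$

**Theorem 3.** *Fix an exponential model with $\alpha>0$ and $F>0$. Let $T\to\infty$ and $T/\Lambda\to0$.*

*(a) If $\tau_e>\tau_s$ and $F>F_c$, then $\mathcal E\to0$ against each fixed system with constant input. Otherwise there is a system with constant input against which $\mathcal E\to1/2$.*

*(b) There is always a system with no self-excitation against which $\mathcal E\to1/2$. Its input is Gaussian but need not be an OUP.*

*(c) There is an exponential model with the same $\tau_s$ and a different reproduction ratio against which $\mathcal E\to1/2$ if and only if*

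$$\tau_e\ge\tau_s,\qquad F\ge F_c,\qquad \tau_s\ne(1-\alpha)\tau_e .$$

*One may then take $\alpha'=1-\tau_s/\tau_e$.*

The proof is in Appendix E.

#### The case of slow self-excitation

Suppose that $\tau_e\le\tau_s$ and that the shape of the kernel is unknown. Part (a) shows that, on these records, no method can establish that the input fluctuates, however large the fixed value of $F$ is. In this sense the failure reported in Ref. [2] is unavoidable.

#### The case of slow input

If $\tau_e>\tau_s$ and the kernel shape is unknown, the threshold for detecting the input is $F_c$. It can be far above the value $1/[2(1-\alpha)]$ obtained in Ref. [2] with a known kernel.

If the kernel is known to be exponential, every $F>0$ other than $F_c$ is detectable. The spectrum then has two uncancelled poles in $\omega^2$, counted with multiplicity, whereas a constant input gives at most one.

Detecting the input does not settle the value of $\alpha$. Wherever (a) gives detection, (c) supplies a competing reproduction ratio, except on the line $\tau_s=(1-\alpha)\tau_e$.

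#### A duality between the two factors

Every exponential model also has a twin in which the two factors exchange roles (Appendix E). Its reproduction ratio is

$$\alpha'=1-[1+2(1-\alpha)F]^{-1/2}.\tag{11}$$

This map sends the threshold $F=1/[2(1-\alpha)]$ to $\alpha'=1-1/\sqrt2$, the critical reproduction ratio of Refs. [2, 7]. The two critical values in Ref. [2] are therefore images of each other.

### D. The scale of real-world data

The Reddit series of Ref. [2] has about $0.083$ comments per second. One of its weekly fits gave $\alpha=0.84$ and $\tau_s=1644$ s, so that $\Lambda\tau_s\approx137$. With these values, (9) gives $J\approx0.39/\tau_s^2$.

The limit formula then puts the best error between pure self-excitation and its purely exogenous twin at about 30% for one week, or 50,000 events. An error of 5% would take about ten weeks. These numbers illustrate (7) for that pair of models. They are neither finite-$\Lambda$ bounds nor a reanalysis of the data.

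## IV. Discussion

Earlier work on this ambiguity falls into three groups.

The first concerns spectra. Hawkes [3] gave the original pair of twins. Jung and Lee [4] obtained the linear prediction kernel used below and showed that it defines a Hawkes counterpart when it is nonnegative and stable. Our use of that kernel is the same as theirs. Gao and Zhu [8] proved a Gaussian limit for Hawkes processes with a large baseline. Neither equal spectra nor a weak Gaussian limit restricts tests that use the exact event times. Theorem 1 supplies that restriction.

The second concerns higher moments. Bispectra resolve spectral ambiguities in non-Gaussian linear processes [9] and can reveal the orientation of cluster processes [10]. Integrated third cumulants were used to identify Hawkes models in Refs. [4, 11], and the estimator of Theorem 2 applies that idea. Third moments also govern the sample complexity of multireference alignment [12]. What we add is that, for dense series with Gaussian input, no statistic improves asymptotically on third-order ones, even in the constant.

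The third concerns the entire law. Petrillo [5] characterized the Hawkes processes with continuous kernels that are Cox processes. He also bounded the power of tests when a power-law kernel approaches an exponential one, without a matching rate. His construction shows that Theorem 2 cannot hold for arbitrary inputs. Our lower bound needs no specially designed input and is attained.

The results treat fixed systems whose input has relative amplitude of order $\Lambda^{-1/2}$. They do not cover stronger inputs, or systems that approach criticality as $\Lambda$ grows.

## Appendix A: The Gaussian limit

We write $Y(f)=\int f\,dY$ and $(f*dY)(t)=\int_{s<t}f(t-s)\,dY(s)$, and similarly for other integrators.

### 1. Linear filters

Give $\mathcal A$ the norm $\|f\|=\operatorname{ess\,sup}(1+|t|)^\kappa|f(t)|$, and adjoin the Dirac mass $\delta$. Splitting the convolution integral according to which argument is larger in modulus gives

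$$\|f*f'\|\le C(\|f\|\,\|f'\|_1+\|f\|_1\|f'\|).$$

Applied to $f^{*n}*f^{*n}$, this shows that the spectral radius of $f$ is the same as in $L^1$, namely $\sup|\hat f|$. This is Brandenburg's argument [13].

Hence $\psi=\sum_{n\ge1}h^{*n}$ lies in $\mathcal A$. Expanding the logarithm about a large constant also shows that $\log(1+|\hat g|^2)=\hat v$ for an even $v\in\mathcal A$. Using the convolution exponential, define causal $r,w\in\mathcal A$ by

$$\delta-r=\exp(-v1_{t>0}),\qquad \delta-w=(\delta-r)*(\delta-h).\tag{A1}$$

Both filters have causal inverses in $\delta+\mathcal A$, and $|1-\hat w|^{-2}=S$.

Since $\delta-h=\exp(-\sum_n h^{*n}/n)$, the filter $\delta-w$ is the exponential of minus the causal part of the inverse transform of $\log S$. Thus **twins have the same $w$**.

### 2. The Gaussian model

Let $W$ and $M$ be independent two-sided Brownian motions, and put

$$\ell=x+\psi*x+\psi*dM,\qquad dY=\ell\,dt+dM.\tag{A2}$$

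Then $\ell=x+h*dY$, and $dY$ has spectrum $S$. Let $\mathcal Y_t$ be generated by the increments of $Y$ up to time $t$, and define

$$dV=dY-(h*dY)\,dt,\qquad L=w*dY=h*dY+r*dV.\tag{A3}$$

The Gaussian noise $d\Xi=dY-L\,dt$ has unit spectrum and generates $\mathcal Y_t$. Hence $\Xi$ is a Brownian motion in this filtration, and its drift $E[\ell(t)|\mathcal Y_t]-L(t)$ vanishes. Equivalently,

$$E[x(t)\mid\mathcal Y_t]=(r*dV)(t).\tag{A4}$$

We write $\|\cdot\|_0$ and $\langle\cdot,\cdot\rangle_0$ for the $L^2$ norm and inner product of functionals of this $Y$. They are common to twins. Define

$$H(t)=\int_{-\infty}^tr(t-s)\,\ell(s)\,dM(s),\qquad Q=-E[H(0)\mid\mathcal Y_0].\tag{A5}$$

**Lemma 1.** *For twins, $\|Q-Q'\|_0^2=J$. In particular, $J<\infty$.*

*Proof.* Let $m(t)$, $n(t)$ and $\gamma(t)$ be the covariance densities of $d\Xi(t)$ with $dM(0)$, $dY(0)$ and $\ell(0)$. Then $\gamma=n-m$ and

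$$\hat m=(1-\hat w)G,\qquad \hat n=(1-\hat w)S=1/\overline{(1-\hat w)}.$$

Thus $m=\delta-r$, while $n-\delta\in\mathcal A$ vanishes for $t>0$ and depends only on $S$.

The variable $H(0)$ lies in the second Wiener chaos, and conditioning on a Gaussian subspace preserves the order of a chaos [14]. So

$$Q=\iint_{t_1<t_2<0}q(t_1,t_2)\,d\Xi(t_1)\,d\Xi(t_2).$$

Computing $E[H(0)\,\Xi(f_1)\,\Xi(f_2)]$ by Wick's formula gives

$$q(t_1,t_2)=-\int r(-s)\,[m_1\gamma_2+\gamma_1m_2]\,ds,\tag{A6}$$

where a subscript $j$ denotes the argument $t_j-s$.

Now consider the symmetric, translation-invariant kernel

$$b(t_1,t_2,t_3)=\int[m_1m_2n_3+m_1n_2m_3+n_1m_2m_3-2m_1m_2m_3]\,ds .$$

The finite measure $b(\cdot,\cdot,0)$ has Fourier transform $B\prod_j(1-\hat w(\omega_j))$. Its singular part consists of the terms with at least two factors $\delta$. Among these, the terms containing $r$ cancel, so the singular part depends only on $n$. All other terms are in $L^2(\mathbb R^2)$. Plancherel's theorem gives

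$$\iint(b-b')^2(t_1,t_2,0)\,dt_1\,dt_2=6J .$$

For $t_1<t_2<t_3=0$, the first term of $b$ vanishes because its factors have disjoint supports. The other terms sum to $m_3(m_1\gamma_2+\gamma_1m_2)$. The factor $m_1$ or $m_2$ forces $s<0$, so $m_3=-r(-s)$ and $b=q$ in this region. The six orderings of the three times contribute equally. Hence $\iint_{t_1<t_2<0}(q-q')^2=J$. ∎

## Appendix B: A model with a Gaussian past

Put $\epsilon=\Lambda^{-1/2}$. For random quantities, $O(\epsilon^k)$ means a bound $C_p\epsilon^k$ in every $L^p$ with $p<\infty$, uniformly over times up to $T$. We write $O(\epsilon^\infty)$ if this holds for every $k$.

For a point process $N$ with intensity $\lambda$, set

$$dY=\epsilon(dN-\Lambda\,dt),\qquad dM=\epsilon(dN-\lambda\,dt),\qquad \ell=x+h*dY,$$

and define $V$ and $L$ by (A3). The martingale $M$ is orthogonal to $W$. It has jumps $\epsilon$ and predictable variation $(\lambda/\Lambda)\,dt$. For predictable $f$ and $p\ge2$, Kunita's inequality [15] states that

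$$E\Big|\int f\,dM\Big|^p\le C_pE\Big(\int f^2\frac\lambda\Lambda\,dt\Big)^{p/2}+C_p\,\epsilon^{p-2}E\int|f|^p\frac\lambda\Lambda\,dt .\tag{B1}$$

We use the martingale central limit theorem in the following form [16]. If the predictable variation tends in probability to a constant $v$, and the compensator of the summed absolute cubed jumps tends to zero, the terminal value converges in law to $\mathcal N(0,v)$.

### 1. Definition and linear representation

Fix a smooth odd function $\chi$ with $|\chi|\le1/2$, $0\le\chi'\le1$, and $\chi(y)=y$ for $|y|\le1/4$. The *auxiliary model* is the Gaussian model (A2) for $t\le0$. For $0<t\le T$, the increments of $Y$ come from a point process with intensity

$$\lambda=\Lambda\,[1+\chi(\epsilon\ell)].\tag{B2}$$

This process exists by thinning, since (B2) is bounded. We use the auxiliary model only for $T\le C\Lambda$.

In both the stationary model (1) and the auxiliary model,

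$$\ell=O(1),\qquad dY=[\ell+O(\epsilon^\infty)]\,dt+dM,\qquad \ell=x+\psi*x+\psi*dM+O(\epsilon^\infty).\tag{B3}$$

In either model the third relation follows from the second by iterating $\ell=x+h*dY$. We check the first two.

In the stationary model, $\lambda=\Lambda+\ell/\epsilon+(\nu^+-\nu)$, and the last term is $O(\epsilon^\infty)$ by the Gaussian tail. This gives the second relation, and hence the third. By (B1), an $L^{p/2}$ bound on $\lambda/\Lambda$ then gives an $L^p$ bound on $\ell$, and so on $\lambda/\Lambda$. Starting from the bounded mean of $\lambda/\Lambda$, we obtain all moments.

In the auxiliary model, the drift of $Y$ after time zero is $\chi(\epsilon\ell)/\epsilon$. It is bounded in modulus by both $1/(2\epsilon)$ and $|\ell|$. So $\sup_t\|\ell(t)\|_p$ is finite and at most $C_p+\alpha\sup_t\|\ell(t)\|_p$, which gives the first relation. The drift differs from $\ell$ by at most $|\ell|1_{|\epsilon\ell|>1/4}=O(\epsilon^\infty)$, which gives the second.

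For a deterministic pair $\varphi=(\varphi_1,\varphi_2)$, let

$$I(\varphi)=W(\varphi_1)+M(\varphi_2).$$

Suppose that finitely many such pairs, possibly depending on $\epsilon$, are bounded in $L^2\cap L^\infty$ and have convergent inner products. The variables $I(\varphi)$ are $O(1)$ by (B1). Since $\lambda/\Lambda=1+O(\epsilon)$, they converge jointly, with all moments, to the centered Gaussian vector with those inner products as covariances.

### 2. Comparison of the two models

**Lemma 2.** *If $T\le C\Lambda$, the total variation distance between the laws of $N$ on $[0,T]$ in the stationary and auxiliary models tends to zero.*

*Proof.* For a deterministic $\xi\in L^2(0,T)$, let $K_\xi$ be the law of the events generated by (B2) with

$$\ell(t)=\xi(t)+\int_{0<s<t}[g(t-s)\,dW(s)+h(t-s)\,dY(s)].$$

On a given path $(W,N)$, the intensities for $\xi$ and $\xi'$ differ by at most $\sqrt\Lambda\,|\xi-\xi'|$. The relative entropy of the joint laws is therefore at most

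$$E\int_0^T\frac{(\lambda-\lambda')^2}{\lambda'}\,dt\le2\|\xi-\xi'\|_2^2 .$$

Pinsker's inequality gives

$$d_{\rm TV}(K_\xi,K_{\xi'})\le\|\xi-\xi'\|_2 .\tag{B4}$$

In the stationary model, $\ell$ has the above form with

$$\xi(t)=\int_{s\le0}[g(t-s)\,dW(s)+h(t-s)\,dY(s)],$$

and its intensity differs from (B2) by $O(\epsilon^\infty)$. Generate both processes by thinning the same Poisson measure. The probability that they ever disagree on $[0,T]$ is at most the expected integral of this difference along the stationary path. So the stationary law is within $o(1)$ of the mixture $EK_\xi$.

By (B3), $\xi(t)=I(\varphi_t)+O(\epsilon^\infty)$. The pairs $\varphi_t$ are uniformly bounded, are supported in $(-\infty,0]$, do not depend on $\epsilon$, and satisfy

$$\|\varphi_t\|_2^2\le C\int_t^\infty(g^2+h^2)\,ds .$$

The right side is integrable over $t>0$, because $\kappa>1$. By (B4) we may replace $\xi$ with $I(\varphi_\cdot)$. The auxiliary law is the same mixture with $M$ Brownian.

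By (B4) again, it remains to show that $I(\varphi_\cdot)$ converges in law in $L^2(0,\infty)$ to its Gaussian version. Take an orthonormal basis $(e_j)$ of bounded functions with compact support. The coordinates $I(\int e_j(t)\varphi_t\,dt)$ have the required Gaussian limits. Their second moments are at most $C\|\int e_j(t)\varphi_t\,dt\|_2^2$, which is summable in $j$. This proves the convergence. ∎

## Appendix C: Derivation of the optimal error

We work in the auxiliary model, with $T/\Lambda\to c\in(0,\infty)$. The case $c=0$ of Theorem 1(b) then follows by monotonicity. The filtration $\mathcal Y_t$ includes the Gaussian past. Write $[f]=T^{-1}\int_0^Tf(t)\,dt$.

A *quadratic statistic* $\Pi(t)$ is a fixed polynomial of degree at most two in finitely many variables $(f_i*dY)(t)$, where each $f_i$ is causal, bounded and compactly supported. Inside $\|\cdot\|_0$ or $\langle\cdot,\cdot\rangle_0$, the symbol $\Pi$ means $\Pi(0)$. For two quadratic statistics,

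$$[\Pi\,\Pi']\to\langle\Pi,\Pi'\rangle_0\quad\text{in }L^2.\tag{C1}$$

Indeed, fix $0<a<a'<1$. By Appendix B.1, the linear variables at times $aT$ and $a'T$ converge, with all moments, to independent copies of their Gaussian versions. Dominated convergence in $(a,a')$ gives the limits of the first two moments of $[\Pi\,\Pi']$.

### 1. The nonlinear filter

Let $\bar\lambda(t)$ be a predictable version of $E[\lambda(t)|\mathcal Y_t]$, and define $Q_\epsilon$ by

$$\bar\lambda=\Lambda+L/\epsilon+Q_\epsilon .\tag{C2}$$

**Lemma 3.** *We have $Q_\epsilon=O(1)$. For each $\eta>0$ there is a quadratic statistic $\Pi$ with*

$$\|Q-\Pi\|_0\le\eta,\qquad \limsup E\big[(Q_\epsilon-\Pi)^2\big]\le\eta^2,$$

*where the brackets denote the time average.*

The proof uses integration by parts on Wiener space, a device that Picard applied to approximate filters for diffusions [17].

*Proof.* **Step 1: two exact identities.** Fix $t\in(0,T]$, and let $A$ be convolution with $g$ on $L^2(-\infty,t]$. Put

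$$\theta(s)=1\quad(s\le0),\qquad \theta(s)=\frac{\chi'(\epsilon\ell(s))}{1+\chi(\epsilon\ell(s))}\quad(s>0),$$

and $U(k)=W(k)-\int(Ak)\,\theta\,dM$. We claim that, for $k,f\in L^2(-\infty,t]$,

$$E[U(k)\mid\mathcal Y_t]=0,\qquad E[U(k)W(f)\mid\mathcal Y_t]=\langle k,f\rangle .\tag{C3}$$

Suppose first that $k$ is supported in $[t_0,t]$ with $t_0<0$, and condition on everything before $t_0$. Take a reference law under which $W$ is a Brownian motion independent of $Y$, where $Y$ is Brownian on $[t_0,0]$ and $N$ is Poisson of rate $\Lambda$ afterwards. Relative to this law, $(W,Y)$ has log density

$$\int_{t_0}^0\Big(\ell\,dY-\frac{\ell^2}2\,ds\Big)+\int_0^t\Big(\log\frac\lambda\Lambda\,dN-(\lambda-\Lambda)\,ds\Big).$$

Shift $dW$ by $a\,k\,ds$, keeping $Y$ fixed. This shifts $\ell$ by $a\,Ak$, and the derivative of the log density at $a=0$ is $\int(Ak)\theta\,dM$. Now differentiate the Cameron–Martin formula for the expectations of $X$ and $XW(f)$, where $X$ is bounded and $\mathcal Y_t$-measurable. The result is (C3).

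The differentiation is legitimate. For fixed $\epsilon$ and $|a|\le1$, the ratio of the shifted to the unshifted density, and its derivative, are at most

$$C\exp\big(C|M(1_{s\le0}Ak)|+CN(0,t]\big),$$

which has all moments. Since $\theta$ is bounded, (C3) extends to every $k$ by $L^2$ continuity.

**Step 2: conditional moments.** By (B3),

$$V(f)=W(A^*f)+M(f)+O(\epsilon^\infty)\tag{C4}$$

for bounded $f\in L^2(-\infty,t]$. Here we use that the errors in (B3) occur only on $[0,T]$ and that $T\le C\epsilon^{-2}$.

Given $f\in L^2$, put $k=(1+A^*A)^{-1}f$. The function $Ak$ is bounded and square integrable, so (C4) gives

$$W(f)=V(Ak)+U(k)+\int(Ak)(\theta-1)\,dM+O(\epsilon^\infty).\tag{C5}$$

We have $\theta-1=-\epsilon\ell\,1_{s>0}+O(\epsilon^2)$. By (B1), the integral in (C5) is $O(\epsilon)$. The variable $V(Ak)$ is observed, so (C3) yields

$$\begin{aligned}E[W(f)\mid\mathcal Y_t]&=V(Ak)+O(\epsilon),\\ E[W(f)W(f')\mid\mathcal Y_t]&=V(Ak)V(Ak')+\langle k,f'\rangle+O(\epsilon).\end{aligned}\tag{C6}$$

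The same argument gives these formulas without error terms in the Gaussian model.

For bounded, square-integrable $\varphi$ supported before $t$, (C4) gives $I(\varphi)=W(\varphi_1-A^*\varphi_2)+V(\varphi_2)+O(\epsilon^\infty)$. Consequently, up to $O(\epsilon)$, the conditional expectation of $I(\varphi)I(\varphi')$ is the same quadratic polynomial in linear functionals of $Y$ as in the Gaussian model. These functionals have bounded, square-integrable kernels, and the construction commutes with time shifts.

**Step 3: the first correction.** Take $f=g(t-\cdot)$, so that $W(f)=x(t)$. Comparing (A4) with (C6) in the Gaussian model shows that $Ak=r(t-\cdot)$. Keep the term of order $\epsilon$ in (C5), and use $\lambda=\Lambda+\ell/\epsilon+O(\epsilon^\infty)$. This gives

$$Q_\epsilon(t)=-E\Big[\int_0^tr(t-s)\,\ell(s)\,dM(s)\,\Big|\,\mathcal Y_t\Big]+O(\epsilon).$$

In particular, $Q_\epsilon=O(1)$. Extending the integral to $-\infty$ adds a term with second moment at most $C\int_t^\infty r^2$, whose time average tends to zero. We may therefore replace the integral by $H(t)$, defined as in (A5).

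By (B3), $H(t)$ is, up to $O(\epsilon^\infty)$, an iterated integral in $(W,M)$. Its kernel is a fixed square-integrable function of the two lags from $t$. Since $d\langle M\rangle\le\frac32\,dt$, the $L^2$ norm of such an integral is at most $3/2$ times that of its kernel.

Approximate the kernel by a step function on rectangles away from the diagonal. This approximates $H(t)$ by a finite sum of products $I(\varphi)I(\varphi')$. The accuracy is uniform in $t$ and small $\epsilon$, and holds also in the Gaussian model. Conditional expectation is a contraction, so Step 2 gives one polynomial that approximates both $Q_\epsilon$ and $Q$.

Finally, truncate the kernels of its linear functionals to compact supports. By (B1) and (B3), this changes each functional by an arbitrarily small amount in $L^4$. The result is the required $\Pi$. ∎

Lemma 3 and (C1) imply that, in probability,

$$[Q_\epsilon^2]\to\|Q\|_0^2,\qquad[Q_\epsilon\Pi]\to\langle Q,\Pi\rangle_0\tag{C7}$$

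for every quadratic statistic $\Pi$.

### 2. The lower bound

Let $P_1$ and $P_2$ be laws of $Y$ that agree up to time zero and have observed intensities $\lambda_1,\lambda_2\in[\Lambda/2,3\Lambda/2]$ afterwards. Put $d=\lambda_2-\lambda_1$ and $\rho=d/\lambda_1$. The likelihood formula for point processes [16] gives

$$\log\frac{dP_2}{dP_1}=\int_0^T\log(1+\rho)\,(dN-\lambda_1dt)+\int_0^T\big(\log(1+\rho)-\rho\big)\lambda_1\,dt .$$

Suppose that, in $P_1$-probability, $[d^2]\to v$, $[|\lambda_1/\Lambda-1|^3]\to0$, and $[|d|^3]$ is bounded. Hölder's inequality gives $\int\rho^2\lambda_1\,dt\to cv$. Also $\int|\rho|^3\lambda_1\,dt\le4T\Lambda^{-2}[|d|^3]\to0$. Since $-2/3\le\rho\le2$, Taylor's formula and the martingale central limit theorem give

$$\log\frac{dP_2}{dP_1}\Rightarrow\mathcal N(-cv/2,\,cv)\quad\text{under }P_1 .\tag{C8}$$

By Le Cam's first lemma [18], the two sequences are then mutually contiguous. That is, events whose probability vanishes under one have vanishing probability under the other.

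Let $P$ and $P'$ be the auxiliary laws of $Y$ for two twins. They share the Gaussian past and the functional $L$. Let $P^*$ have that past and the intensity $\Lambda(1+\chi(\epsilon L))$. For the pair $(P,P^*)$ we have $d=-Q_\epsilon+O(\epsilon^\infty)$, so (C8) applies by Lemma 3 and (C7). It applies equally to $(P',P^*)$. Hence $P$ and $P'$ are mutually contiguous.

Contiguity transfers two conclusions of Lemma 3 from $P'$ to $P$. The average $[|Q'_\epsilon|^3]$ is bounded in probability. Also, for the approximating statistics $\Pi'$, the average $[(Q'_\epsilon-\Pi')^2]$ tends to zero in probability as first $\epsilon\to0$ and then $\eta\to0$.

For the pair $(P,P')$, (C2) gives $d=Q'_\epsilon-Q_\epsilon$. By (C1), (C7) and Lemma 1,

$$[d^2]\to\|Q'-Q\|_0^2=J .$$

So (C8) holds with $v=J$. The best error for an observer who also sees the Gaussian past is

$$\tfrac12E_P\min(1,dP'/dP)\to\Phi\big(-\tfrac12\sqrt{cJ}\big).$$

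Hiding the past cannot reduce the error. Lemma 2 therefore gives $\liminf\mathcal E\ge\Phi(-\frac12\sqrt{cJ})$.

### 3. Tests that attain the bound

If $J=0$, a coin toss attains the bound. Otherwise, take a quadratic statistic with $\|\Pi\|_0>0$ and kernels supported in $[0,t_*]$. Put

$$\mathcal T=\epsilon\int_{t_*}^T\Pi(t)\,\big(dY(t)-L^+(t)\,dt\big),\qquad L^+(t)=\int_{0<s<t}w(t-s)\,dY(s).$$

This cubic statistic uses only the events in $[0,T]$.

We have $E(L-L^+)^2(t)\le C\int_t^\infty w^2$, which is integrable over $t>0$. Thus $\int_0^T\|(L-L^+)(t)\|_2\,dt=o(\sqrt T)$, and replacing $L^+$ by $L$ changes $\mathcal T$ by $o(1)$ in probability. By (C2),

$$dY-L\,dt=\epsilon(dN-\bar\lambda\,dt)+\epsilon Q_\epsilon\,dt .$$

The martingale central limit theorem, (C1) and (C7) give

$$\mathcal T\Rightarrow\mathcal N\big(c\langle\Pi,Q\rangle_0,\ c\|\Pi\|_0^2\big)\quad\text{under }P.$$

The same holds under $P'$ with $Q'$ in place of $Q$. By Lemma 2, both limits hold in the stationary models. A threshold midway between the two means has limiting error

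$$\Phi\left(-\frac{\sqrt c\,|\langle\Pi,Q'-Q\rangle_0|}{2\|\Pi\|_0}\right).$$

Letting $\Pi$ approach $Q'-Q$ completes the proof of Theorem 1(b). ∎

## Appendix D: Moments of binned counts

We return to the stationary model, where (B3) holds at all times. Let $\Delta\le\Lambda$, and replace $T$ by the total length of the complete bins. Put $y_j=\epsilon(N_j-EN_j)$. By (B1) and (B3), $\|y_j\|_p\le C_p\sqrt{1+\Delta}$.

Let $Z$ be the size of a family. It has all moments. The branching recursion gives, with $u=1/(1-\alpha)$,

$$EZ=u,\qquad EZ^2=u^3,\qquad EZ^3=3u^5-2u^4 .$$

For a family founded at time $s$, let $Z_j(s)$ be its number of events in bin $j$.

### 1. Fluctuation of the sample moments

For $k=1,2,3$, we claim that

$$\operatorname{Var}\sum_jy_j^k\le CT(1+\Delta)^{k-1}.\tag{D1}$$

Let $X=\sum_jy_j^k$, and let $D_sX$ be its change when an independent family founded at $s$ is added. The Poincaré inequality for Poisson processes [19] gives

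$$E\operatorname{Var}(X\mid W)\le\int E\big[\nu^+(s)(D_sX)^2\big]\,ds .$$

The conditional mean $E[X|W]$ is a polynomial in finitely many linear functionals of $\nu^+$. Its derivative with respect to $\nu^+(s)$ is $E[D_sX|W]$, by the Poisson perturbation formula [19]. The Gaussian Poincaré inequality bounds the variance by the mean squared gradient, so

$$\operatorname{Var}E[X\mid W]\le\Lambda\|g\|_1^2\int E(D_sX)^2\,ds .$$

By the Cauchy–Schwarz inequality,

$$(D_sX)^2\le k^2\epsilon^2Z\sum_jZ_j(s)\,(|y_j|+Z)^{2k-2}.$$

Take the expectation first over the original process, using $\nu^+/\Lambda=O(1)$ and the moment bound on $y_j$. Then use $\int\sum_jZ_j(s)\,ds=ZT$. This proves (D1).

*Proof of Theorem 1(a).* For fixed $\Delta$, (B3) gives

$$Ey_1^2\to\int\big|\widehat{1_{[0,\Delta]}}\big|^2\,S\,\frac{d\omega}{2\pi}.$$

As a function of $\Delta$, this limit determines $S$. If $S\ne S'$, choose a width at which the two limits differ. By (D1), the sample variance of the counts divided by $\Lambda$ converges to the corresponding limit as $T\to\infty$. ∎

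### 2. Proof of Theorem 2

Put $f_k(s)=EZ_1(s)^k$. Given $W$, the $k$th cumulant of $N_1$ is $\int\nu^+f_k\,ds$. Replacing $\nu^+$ by $\nu$ costs $O(\epsilon^\infty)$ and makes these conditional cumulants jointly Gaussian. With $\check g(t)=g(-t)$, the law of total cumulance gives

$$\begin{aligned}Ey_1^2&=(1-\alpha)\int f_2+\|\check g*f_1\|_2^2+O(\epsilon^\infty),\\ \epsilon^{-1}Ey_1^3&=(1-\alpha)\int f_3+3\langle\check g*f_1,\check g*f_2\rangle+O(\epsilon^\infty).\end{aligned}$$

If $\tau$ is the duration of a family, then

$$\|f_k-EZ^k\,1_{[0,\Delta]}\|_1\le2E[Z^k\min(\tau,\Delta)]=o(\Delta).$$

The squared $L^2$ distance is also $o(\Delta)$, because $f_k\le EZ^k$. As $\Delta\to\infty$, we obtain

$$\frac{Ey_1^2}\Delta\to u^2\big(1+\hat g(0)^2\big)=S(0),\qquad \frac{Ey_1^3}{\epsilon\Delta}\to3u^4-2u^3+3\hat g(0)^2u^4=B(0,0).$$

By (D1), the standard deviations of $T^{-1}\sum y_j^2$ and $(\epsilon T)^{-1}\sum y_j^3$ are $O(\sqrt{\Delta/T})$ and $O(\Delta\sqrt{\Lambda/T})$. Both tend to zero.

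The average $\bar y$ is $O_P(\Delta/\sqrt T)$. Centering at $\bar y$ therefore changes these two quantities by $O_P(\Delta/T)$ and $O_P(\Delta\sqrt{\Lambda/T})$. Also $\sum_jN_j/(\Lambda T)\to1$.

Thus $(S_{\rm est},B_{\rm est})\to(S(0),B(0,0))$ in probability. The cubic (8) is strictly increasing on the search interval, so the minimizer is unique and depends continuously on this pair. Hence $u_{\rm est}\to u$. ∎

## Appendix E: Analysis of the exponential model

### 1. Proof of Theorem 3

For the model (3),

$$S(\omega)=\frac{(\omega^2+z_1^2)(\omega^2+z_2^2)}{(\omega^2+p_1^2)(\omega^2+p_2^2)},$$

where

$$p_1=\frac{1-\alpha}{\tau_s},\quad z_1=\frac1{\tau_s},\quad p_2=\frac1{\tau_e},\quad z_2=\frac{\sqrt{1+2(1-\alpha)F}}{\tau_e}.$$

Conversely, any numbers $0<p_j\le z_j$ define an exponential model. Exchanging $(p_1,z_1)$ with $(p_2,z_2)$ gives the twin (11).

The inequality $p_2<z_1$ means $\tau_e>\tau_s$, and $p_1<z_2$ means $F>F_c$. The same holds with equalities. By Theorem 1, it suffices to decide when each kind of twin exists.

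(a) A system with $g'=0$ has $w'=h'$. A twin with constant input must therefore have kernel $w$. Since $\int w=1-S(0)^{-1/2}<1$, such a twin exists exactly when $w\ge0$.

Put $a_j=z_j-p_j>0$. Then $h=a_1e^{-z_1t}$. The systems $(0,g)$ and $(a_2e^{-z_2t},0)$ are twins, so $r=a_2e^{-z_2t}$. Order the two indices so that $d=z_j-z_i\ge0$. From $w=h+r-h*r$,

$$e^{z_it}w(t)=a_i+a_je^{-dt}-a_ia_j\int_0^te^{-ds}\,ds .$$

This function decreases to $a_i(1-a_j/d)$, or to $-\infty$ if $d=0$. Hence $w\ge0$ exactly when $z_i\le p_j$, that is, when the open intervals $(p_1,z_1)$ and $(p_2,z_2)$ are disjoint. They overlap exactly when $p_2<z_1$ and $p_1<z_2$.

(b) Take $h'=0$ and

$$\hat g'(\omega)=\frac{i\omega\sqrt{z_1^2+z_2^2-p_1^2-p_2^2}+\sqrt{z_1^2z_2^2-p_1^2p_2^2}}{(i\omega+p_1)(i\omega+p_2)}.$$

The function $g'$ is causal, bounded and exponentially decaying, and $1+|\hat g'|^2=S$.

(c) If $z_1'=z_1$, the spectra agree exactly when $\{p_1,p_2,z_2'\}=\{p_1',p_2',z_2\}$ as multisets.

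If $z_2'=z_2$, a different reproduction ratio requires $p_1'=p_2\ne p_1=p_2'$. This defines an exponential model exactly when $p_2\le z_1$ and $p_1\le z_2$. These are the three stated conditions, and $\alpha'=1-p_2/z_1$.

If $z_2'\ne z_2$, then $z_2\in\{p_1,p_2\}$. Since $F>0$, we get $p_2<z_2=p_1<z_1$, so the three conditions hold in this case too. ∎

### 2. Evaluation of $J$

Set $\tau_s=1$. For the system with constant input, $r=0$ and hence $Q=0$. For its twin without self-excitation, $r(t)=\alpha e^{-t}$ for $t>0$, and

$$\gamma(t)=\alpha e^{-t}\quad(t>0),\qquad\gamma(t)=\alpha e^{(1-\alpha)t}\quad(t<0).$$

Put $t_2=-v$ and $t_1=-v-d$ with $v,d>0$. Formula (A6) gives

$$\begin{aligned}-q&=\alpha^2e^{-v}\Big[e^{-2d}+e^{-(1-\alpha)d}-\frac{2\alpha}3e^{-2d}-\frac\alpha{1+\alpha}\big(e^{-(1-\alpha)d}-e^{-2d}\big)\Big]\\&=\frac{\alpha^2e^{-v}}{1+\alpha}\big[Re^{-2d}+e^{-(1-\alpha)d}\big].\end{aligned}$$

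By Lemma 1, $J$ is the integral of $q^2$ over $v,d>0$. Evaluating it and restoring the factor $\tau_s^{-2}$ gives (9).
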